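# Telescoping OPAL: A Short Proof of the Performance Bound for Offline Reinforcement Learning with Primitives

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline reinforcement learning (RL) agent can shorten its planning horizon by compressing logged behavior into primitives and then choosing among them. Ajay et al. (2021) justified this strategy, which they call OPAL, with a safe policy improvement theorem. Their proof combines a perturbation bound for state distributions, a worst-case estimate of importance ratios, and an imported theorem on conservative Q-learning (CQL). In this work, we replace all three by a one-line telescoping identity, applied to the value function that CQL itself computes. The inequalities of Pinsker and Cauchy–Schwarz then finish the proof. We obtain the theorem as stated, with an explicit constant and a sharper decoder term, and without assuming that the encoder is an exact posterior. We also show that the companion theorem on the expressiveness of the primitives is false as printed, and we prove a corrected version in a few lines.

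## 1 Introduction

An RL agent that learns from a fixed dataset cannot correct its estimation errors by further interaction, and these errors accumulate over its decisions. One remedy is to make fewer decisions. For example, a legged robot may choose a gait once every $c$ steps and leave the torques to a controller cloned from the data. OPAL (Ajay et al., 2021) learns such primitives with an auto-encoder, labels the data with latent codes, and runs CQL (Kumar et al., 2020) on the codes.

In this paper, we give a short, self-contained proof of the main guarantee for this procedure, Theorem 4.2 of Ajay et al. (2021), which compares the deployed hierarchical policy with the policy that collected the data. The idea is to subtract two Bellman equations: that of the deployed policy in the real environment, and the penalized one that CQL solves on the data. Their difference is exactly the sum of the CQL penalty, a decoder error, and a sampling error. The penalty is a $\chi^2$ divergence, so the same Cauchy–Schwarz inequality controls both errors.

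Our Theorem 2 contains the original statement and a finer, state-by-state bound. Two other claims of the original paper are false as written, and we prove corrections of them instead. Its Theorem 4.1 lacks a KL term, and the refined formula in its appendix lacks the sampling error at states that only the behavior policy visits. Section 5 gives a counterexample to each.

## 2 Related Work

**Safe policy improvement.** Kumar et al. (2020) characterize CQL as the maximizer of a penalized empirical return, and derive a guarantee by comparing this maximizer with the behavior policy. We keep that comparison, but do not use their guarantee (their Theorem 3.6), on which the original OPAL proof rests. Garg et al. (2023) point out that the CQL penalty is a $\chi^2$ divergence. Liu et al. (2026) analyze a form of CQL under realizability and Bellman completeness. In contrast, our concern is the tabular bound with a learned decoder.

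**Telescoping arguments.** Our Lemma 1 is a form of the classical performance difference and simulation lemmas (Kakade & Langford, 2002; Kearns & Singh, 2002). The closest precedent for our method is Xie & Jiang (2020), who telescope a learned value function and then apply Cauchy–Schwarz to importance weights. These tools are not new. Our contribution is to arrange them so that they cover the whole OPAL pipeline at once.

**Offline primitive learning.** Yang et al. (2022) bound imitation error with latent actions by products of $\chi^2$ and KL terms. Yang et al. (2023) treat primitives in linear MDPs with pessimistic value iteration, and Ki et al. (2026) transfer improvements from a latent MDP through a decoder. These results concern other algorithms, and we know of no second proof of the OPAL bound. Latents inferred from the future are known to mislead a policy in stochastic environments (Paster et al., 2022; Igl et al., 2023). Our counterexample in Section 5.2 uses this mechanism and is close to the traffic-light example of Igl et al.

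## 3 Preliminaries

Let $\mathcal M=(\mathcal S,\mathcal A,\mathcal P,\mu,r,\gamma)$ be an MDP with initial distribution $\mu$ and $|r|\le R_{\max}$. Fix the primitive length $c$, and put $\Gamma=\gamma^c$ and $B=R_{\max}/(1-\gamma)$. For a segment $\tau=(s_0,a_0,\dots,a_{c-1},s_c)$ and a function $f$ on $\mathcal S$, let

$$G_f(\tau)=\sum_{t<c}\gamma^t r(s_t,a_t)+\Gamma f(s_c).$$

If $|f|\le B$, then $|G_f|\le(1-\Gamma)B+\Gamma B=B$.

A kernel $m(\tau|s)$ on segments starting at $s$ has a transition operator $P_m$ from $s_0$ to $s_c$. Its backup and its occupancy are

$$T_mf(s)=\mathbb E_{\tau\sim m(\cdot|s)}[G_f(\tau)],\qquad d_m=(1-\Gamma)\sum_{k\ge0}\Gamma^k\mu P_m^k .$$

Its value $V_m$ is the fixed point of the $\Gamma$-contraction $T_m$, so $|V_m|\le B$. Its return is $J(m)=\mu V_m$, where $\mu f=\mathbb E_\mu[f]$. We identify a policy with its kernel in $\mathcal M$, in which case $J$ is the usual discounted return.

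The dataset has $N$ independent segments. Each is generated by drawing $\pi\sim\Pi$ and $s_0\sim\kappa$ independently and running $\pi$ for $c$ steps. The behavior policy $\pi_\beta(\tau|s)=\mathbb E_{\pi\sim\Pi}[\pi(\tau|s)]$ redraws $\pi$ every $c$ steps, as is implicit in the original proof. Its backup and occupancy are denoted $T_\beta$ and $d_\beta$.

We use Pinsker's inequality, $\mathrm D_{\rm TV}\le\sqrt{\mathrm D_{\rm KL}/2}$. For $|G|\le B$ it gives

$$|\mathbb E_pG-\mathbb E_{p'}G|\le 2B\,\mathrm D_{\rm TV}(p,p')\le B\sqrt{2\,\mathrm D_{\rm KL}(p\|p')}.\tag{1}$$

## 4 Analyzing Offline RL with OPAL

In this section, we describe the two stages of OPAL and then state our bounds. The proofs are in Appendix A.

### 4.1 Learning the primitives

OPAL has an **encoder** $q_\phi(z|\tau)$, a **decoder** $\pi_\theta(a|s,z)$, and a **prior** $\rho_\omega(z|s)$. Running the decoder from $s$ with a fixed $z\in\mathcal Z$ gives a segment law $\pi_\theta(\tau|s,z)$. For a kernel $H(z|s)$, define the population losses

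$$\ell=\mathbb E\Big[-\sum_{t<c}\log\pi_\theta(a_t|s_t,z)\Big],\qquad k_H=\mathbb E\big[\mathrm D_{\rm KL}(q_\phi(\cdot|\tau)\,\|\,H(\cdot|s_0))\big],$$

where $\tau$ follows the data distribution and $z\sim q_\phi(\cdot|\tau)$. Training minimizes the empirical version of $\ell$, attaining a value $\epsilon_c$, while keeping the empirical version of $k_{\rho_\omega}$ at most $\epsilon_{\rm KL}$.

### 4.2 Learning the task policy

For this stage $\mathcal S$ and $\mathcal Z$ are finite, as the counts and cardinalities in the original bound require. The original proof takes the encoder to be the true posterior. We need only that it is fixed independently of the sample. The decoder may depend on the sample in any way.

**Latent models.** Labelling segments with the encoder gives a factorization

$$\pi_\beta(\tau|s)\,q_\phi(z|\tau)=\pi_\beta^H(z|s)\,p(\tau|s,z).$$

Let $\hat p(\tau|s,z)$ be the empirical counterpart of $p$, chosen arbitrarily for pairs with no data. For the true posterior, $p$ and $\hat p$ define the latent MDPs $\mathcal M_H$ and $\hat{\mathcal M}_H$ of Ajay et al. Let $Q_f(s,z)$, $\hat Q_f(s,z)$ and $Q^\theta_f(s,z)$ be the means of $G_f$ under $p$, $\hat p$ and $\pi_\theta$.

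A task policy $\psi(z|s)$ turns these three laws into segment kernels, with backups

$$Tf=\sum_z\psi\,Q_f,\qquad \hat Tf=\sum_z\psi\,\hat Q_f,\qquad T_\theta f=\sum_z\psi\,Q^\theta_f .$$

The first two have occupancies $d$ and $\hat d$. The third is the deployed policy $\pi_{\psi,\theta}$.

**CQL.** Let $n(s)$ count the segments starting at $s$. The reference policy $b(z|s)$ may be either $\pi^H_\beta$ or the empirical label frequencies (set to $\pi_\beta^H$ where $n(s)=0$). The original analysis identifies the two, and our proof covers both. Policies $\psi$ and sums over $z$ are restricted to the support of $b(\cdot|s)$. The penalty and the penalized value are defined by

$$D(s)=\mathrm D_{\rm CQL}(\psi,b)(s)=\sum_z\frac{\psi(z|s)^2}{b(z|s)}-1\ge0,\qquad V=\hat TV-\alpha D,\tag{2}$$

where $\alpha\ge0$. The CQL policy is the $\psi$ that maximizes $V$. This is the objective in Theorem 3.5 of Kumar et al. (2020), and as usual in dynamic programming we take the maximizer that is optimal from every state. Let $\hat T_bf=\sum_z b\,\hat Q_f$. Since $b$ is a candidate and pays no penalty,

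$$V\ge W,\qquad\text{where } W=\hat T_bW.\tag{3}$$

We use no other property of the maximizer.

**Errors.** The decoder error and the sampling error at $s$ are

$$\Delta(s)=\sum_zb(z|s)\,\mathrm D_{\rm KL}\big(p(\cdot|s,z)\,\|\,\pi_\theta(\cdot|s,z)\big),\qquad \sigma(s)=BC_\delta\sqrt{\frac{|\mathcal Z|}{n(s)}},$$

with $1/0=\infty$. Here $C_\delta$ is any constant such that, with probability at least $1-\delta$,

$$\sum_zb\,(\hat Q_f-Q_f)^2\le\sigma^2\quad\text{and}\quad|\hat T_bf-T_\beta f|\le\sigma\qquad\text{at all states, for all }|f|\le B.\tag{4}$$

The original analysis takes concentration constants $C_{r,\delta}$ and $C_{\mathcal P,\delta}$ for rewards and transitions as given. They correspond to $BC_\delta=C_{r,\delta}+\Gamma BC_{\mathcal P,\delta}$. For completeness, Appendix B shows that $C_\delta=O\big(\sqrt{|\mathcal S|+\log(|\mathcal Z|/\delta)}\big)$ always suffices.

### 4.3 Suboptimality and performance bounds

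We need one fact about MDPs.

**Lemma 1.** *For every segment kernel $m$ and all bounded $f,g$,*

$$(1-\Gamma)(\mu f-\mu g)=\mathbb E_{d_m}\big[(f-T_mf)-(g-T_mg)\big].$$

We first record what the primitives can express. The main theorem does not depend on this part.

**Definition 1** (Ajay et al., 2021). A policy $\bar\pi$ is *$\zeta$-common* if $\mathbb E_{\pi\sim\Pi,s\sim\kappa}[\mathrm D_{\rm TV}(\pi(\tau|s),\bar\pi(\tau|s))]\le\zeta$.

Let $\mathcal H_c=\mathbb E[\sum_{t<c}\log\pi(a_t|s_t)]$ under the data-generating process, and assume that $\mathcal H_c$ and $\ell$ are finite. Let $\pi^H_\theta(\tau|s)=\mathbb E_{z\sim H(\cdot|s)}[\pi_\theta(\tau|s,z)]$.

**Theorem 1** (correction of Theorem 4.1 of Ajay et al.). *For every kernel $H$ and every $\zeta$-common $\bar\pi$,*

$$\mathbb E_{s\sim\kappa}\big[\mathrm D_{\rm TV}(\bar\pi(\tau|s),\pi_\theta^H(\tau|s))\big]\le\zeta+\sqrt{\tfrac12(\ell+k_H+\mathcal H_c)}.\tag{5}$$

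*For the trained model and $H=\rho_\omega$, we have $\ell+k_H\le\epsilon_c+\epsilon_{\rm KL}+\sqrt{S/\delta}$ with probability at least $1-\delta$. Here $S$ is the mean square, over datasets, of the gap between $\ell+k_H$ and its empirical version.*

**Corollary 1.** *If an optimal policy $\pi^*$ is $\zeta$-common and $\|d_{\pi^*}/\kappa\|_\infty\le\xi$, then $\mathrm{SubOpt}(\theta):=J(\pi^*)-\sup_HJ(\pi_\theta^H)$ is at most $\frac{2\xi R_{\max}}{(1-\gamma^c)(1-\gamma)}$ times the right side of (5).*

We now turn to the main result. Put $n=\min_sn(s)$ and $\Delta_{\max}=\max_s\Delta(s)$, and let

$$\varepsilon=\frac{2C_\delta}{\sqrt n}+\sqrt{\frac{2\Delta_{\max}}{|\mathcal Z|}},\qquad\lambda=\frac{\mathbb E_d\sqrt{D+1}}{\mathbb E_{\hat d}\sqrt{D+1}}.$$

**Theorem 2.** *Let $\psi$ be the CQL policy. On the event (4), and hence with probability at least $1-\delta$, the following hold.*

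*(a) For both $\nu=d$ and $\nu=\hat d$,*

$$(1-\gamma^c)\big(J(\pi_{\psi,\theta})-J(\pi_\beta)\big)\ge\mathbb E_\nu\Big[\alpha D-\big(\sigma+B\sqrt{2\Delta}\big)\sqrt{D+1}\Big]-\mathbb E_{d_\beta}[\sigma].\tag{6}$$

*(b) With $K=R_{\max}\min\{4,\lambda\varepsilon\}$,*

$$J(\pi_{\psi,\theta})\ge J(\pi_\beta)-\frac{K}{(1-\gamma^c)(1-\gamma)}\,\mathbb E_{\hat d}\Big[\sqrt{|\mathcal Z|(D+1)}\Big]+\frac{\alpha}{1-\gamma^c}\,\mathbb E_d[D].\tag{7}$$

*If both expectations in (7) are taken under $d$, or both under $\hat d$, then it holds with $K=R_{\max}\varepsilon$.*

Inequality (7) is Theorem 4.2 of Ajay et al., with the constant in their $\mathcal O(\cdot)$ made explicit. The value $4R_{\max}$ already gives their statement, and the value $R_{\max}\lambda\varepsilon$ shows how it improves with more data and a better decoder. The factor $\lambda$ appears only because their statement mixes two occupancies. It is at most $1+O(n^{-1/2})$, with the explicit bound given in Appendix B.

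## 5 Evaluation

In this section, we compare the two proofs and show that our two corrections are needed.

### 5.1 Comparison with the original proof

**Baseline:** The original proof derives a total variation bound on returns by perturbing resolvents, and lifts it to $c$ steps. It then splits the return gap into three parts. For the decoder part it extracts $\|\psi/b\|_\infty$ and converts this norm into $D$. For the sampling part it cites Theorem 3.6 of Kumar et al. (2020), which has its own model perturbation lemma.

**Results:** Our proof uses none of these steps. The table compares the formula in the original appendix with (6). Both are multiplied by $1-\gamma^c$, we write $\bar z$ for the maximizer of $\psi/b$, and we bracket the original sampling term as in the CQL theorem it quotes.

| Term | Ajay et al. (2021) | Inequality (6) |
|---|---|---|
| Decoder | $B\sqrt{2\Delta_c}\;\mathbb E_d\big[((D+1)/b(\bar z))^{1/4}\big]$ | $B\,\mathbb E_\nu\big[\sqrt{2\Delta}\sqrt{D+1}\big]$ |
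| Sampling | $2\,\mathbb E_{\hat d}\big[\sigma\sqrt{D+1}\big]$ | $\mathbb E_\nu\big[\sigma\sqrt{D+1}\big]+\mathbb E_{d_\beta}[\sigma]$ |
| Gain | $\alpha\,\mathbb E_d[D]$ | $\alpha\,\mathbb E_\nu[D]$ |

With the true posterior and $b=\pi^H_\beta$, the quantity $\Delta(s)$ is the excess reconstruction loss from $s$. The original $\Delta_c$ is a high-probability bound on $\mathbb E_\kappa[\Delta]$ that is then used at every state. In general it gives only $\Delta(s)\le\Delta_c/\kappa(s)$, so we keep the dependence on $s$.

Our decoder coefficient is never larger than the original one. Indeed, $M=\max_z\psi/b$ satisfies $D+1\le M$ and $b(\bar z)M^2\le D+1$, so $\sqrt{D+1}\le((D+1)/b(\bar z))^{1/4}$. For $\nu=\hat d$, our sampling term is also no larger when the counts are equal or are replaced by their minimum. For unequal counts the original term is incorrect (Section 5.3).

### 5.2 The KL term in Theorem 1 is needed

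**Description:** The original Theorem 4.1 asserts that some $H$ satisfies (5) with right side $\zeta+\sqrt{\frac12(\epsilon_c+\sqrt{S_J/\delta}+\mathcal H_c)}$. Its proof takes $S_J$ to be the variance of the reconstruction loss.

Take $c=2$, $\mathcal S=\{o,0,1\}$ and $\mathcal A=\mathcal Z=\{0,1\}$, and let $\mu=\kappa$ be the point mass at $o$. From $o$ the next state is uniform on $\{0,1\}$, and from there the process returns to $o$. The reward is $1[a=s]$. All data come from the optimal policy $\pi^*$ that plays $0$ at $o$ and $a=s$ elsewhere. The encoder outputs $z=s_1$, the prior is uniform, and $\epsilon_{\rm KL}=\log2$. The decoder plays $0$ at $o$ and $a=z$ elsewhere.

**Results:** This model is feasible and has zero loss on every segment, so it is a global optimum. We have $\epsilon_c=S_J=\mathcal H_c=\zeta=0$ and $\xi=1$, so the original theorem and its corollary both assert an error of zero. But under any $H$, the code $z$ is drawn before $s_1$, and $a_1\ne s_1$ with probability $1/2$. Hence the total variation distance is $1/2$, and $\mathrm{SubOpt}(\theta)=\gamma/(2(1-\gamma^2))>0$. The faulty step in the original proof replaces a code drawn independently of $\tau$ by one drawn from $q_\phi(\cdot|\tau)$. Our bound gives $\sqrt{(\log2)/2}\approx0.59$.

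### 5.3 The behavior term in Theorem 2 is needed

**Description:** Take $c=1$, $\gamma=1/2$ and $\alpha=1/64$. There are two actions, the behavior policy is uniform, and the encoder and decoder are exact, with $z=a$. At the initial state $o$, action $0$ pays $1/8$ and leads to $h$, while action $1$ pays $0$ and leads to $x$. At $x$, either action pays $0$ and leads to $g$ or $h$ with equal probability. The states $g$ and $h$ are absorbing, with rewards $1$ and $0$. Thus $J(\pi_\beta)=3/16$. Let $\kappa(x)=1/N$, and divide the remaining mass equally.

**Results:** With probability tending to $1/(16e)$, exactly two segments start at $x$, one for each action, and both end at $h$, while the other pairs $(s,z)$ each have $(1+o(1))N/6$ segments. For $b=\pi_\beta^H$, CQL then takes action $1$ at $o$ with the probability $t$ that maximizes $(1-t)/8-\alpha(2t-1)^2$. This function is concave with negative slope at $0$, so $t=0$. The same holds for the empirical $b$, which tends to uniform.

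The learned policy therefore loses $1/16$. Yet $\Delta=0$, and $\sigma\to0$ at the states it visits. So for $\delta<1/(16e)$ and large $N$, the formula in the middle column of the table fails. The example also contradicts the state-by-state form of Theorem 3.6 of Kumar et al. (2020). Inequality (6) accounts for the loss through $\mathbb E_{d_\beta}[\sigma]$.

## 6 Discussion

We derived the OPAL performance bound by telescoping the difference of two Bellman equations, and corrected the accompanying bound on the expressiveness of the primitives. Like the original, our performance bound is tabular and treats the encoder as fixed. Continuous latent spaces, and encoders fitted on the same sample, would require a replacement for the concentration event (4).

# Appendices

## A Proof of Theorems

**Proof of Lemma 1.** The integrand is $(I-\Gamma P_m)(f-g)$, and $d_m(I-\Gamma P_m)=(1-\Gamma)\mu$. ∎

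### A.1 Suboptimality of the primitives

**Proof of Theorem 1.** We use the joint form of the evidence lower bound (Kingma & Welling, 2014). Draw $\pi\sim\Pi$ and $s\sim\kappa$, and continue in one of two ways:

- draw $\tau\sim\pi(\cdot|s)$ and then $z\sim q_\phi(\cdot|\tau)$;
- draw $z\sim H(\cdot|s)$ and then $\tau\sim\pi_\theta(\cdot|s,z)$.

The dynamics cancel in the likelihood ratio, so the KL divergence of the first joint law from the second is $\mathcal H_c+\ell+k_H$. Applying Pinsker's inequality and discarding $z$ gives

$$\mathbb E_{\pi,s}\big[\mathrm D_{\rm TV}(\pi(\tau|s),\pi^H_\theta(\tau|s))\big]\le\sqrt{\tfrac12(\mathcal H_c+\ell+k_H)}.$$

The triangle inequality yields (5). The last claim is Markov's inequality for the squared gap. ∎

**Proof of Corollary 1.** Apply Lemma 1 with $m=\pi^*$, taking $f$ and $g$ to be the values of $\pi^*$ and $\pi^H_\theta$. By (1),

$$(1-\Gamma)\big(J(\pi^*)-J(\pi_\theta^H)\big)=\mathbb E_{d_{\pi^*}}\big[T_{\pi^*}g-T_{\pi^H_\theta}g\big]\le2B\xi\,\mathbb E_{s\sim\kappa}\big[\mathrm D_{\rm TV}(\pi^*(\tau|s),\pi^H_\theta(\tau|s))\big].$$

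Now use (5). ∎

### A.2 The performance bound

**Proof of Theorem 2.** (a) Write $w=\sqrt{D+1}$, so that $w^2=\sum_z\psi^2/b$. By Cauchy–Schwarz, $|\sum_z\psi\,e|\le w\,(\sum_zb\,e^2)^{1/2}$ for every function $e(z)$. Take $e=Q_f-\hat Q_f$ and use (4). Then take $e=Q_f^\theta-Q_f$ and use (1). For all $|f|\le B$, this gives

$$|(T-\hat T)f|\le\sigma w,\qquad|(T_\theta-T)f|\le B\sqrt{2\Delta}\,w.\tag{8}$$

Let $U=T_\theta U$ be the value of the deployed policy, so that $\mu U=J(\pi_{\psi,\theta})$ and $|U|\le B$. By (3) and $D\ge0$, we also have $-B\le W\le V\le B$.

Apply Lemma 1 to the pair $(U,V)$, with the backup $T$ or with the backup $\hat T$. Since $U=T_\theta U$ and $V=\hat TV-\alpha D$,

$$\begin{aligned}(1-\Gamma)(\mu U-\mu V)&=\mathbb E_d\big[\alpha D+(T_\theta-T)U+(T-\hat T)V\big]\\&=\mathbb E_{\hat d}\big[\alpha D+(T_\theta-T)U+(T-\hat T)U\big].\end{aligned}\tag{9}$$

Next apply it to $W$ and the value of $\pi_\beta$, with the backup $T_\beta$. By (3) and (4),

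$$(1-\Gamma)\big(\mu V-J(\pi_\beta)\big)\ge(1-\Gamma)\big(\mu W-J(\pi_\beta)\big)=\mathbb E_{d_\beta}\big[(\hat T_b-T_\beta)W\big]\ge-\mathbb E_{d_\beta}[\sigma].\tag{10}$$

Adding (10) to either line of (9) and inserting (8) proves (6).

(b) Since $w\ge1$, the terms subtracted in (6) total at most $B\varepsilon\sqrt{|\mathcal Z|}\,\mathbb E_\nu[w]$. This proves the last claim of the theorem. Taking $\nu=d$ and using $\mathbb E_d[w]=\lambda\,\mathbb E_{\hat d}[w]$ gives (7) with $K=R_{\max}\lambda\varepsilon$.

Finally, $\alpha D=\hat TV-V\le2B$ at every state, and any two returns differ by at most $2B$. Hence

$$\alpha\,\mathbb E_d[D]-(1-\Gamma)\big(J(\pi_{\psi,\theta})-J(\pi_\beta)\big)\le4B\le4B\sqrt{|\mathcal Z|}\,\mathbb E_{\hat d}[w],$$

which is (7) with $K=4R_{\max}$. ∎

**Remarks.** The second line of (9) needs no bound on $V$. So for $\nu=\hat d$ it is enough that $\mu V\ge\mu W$, meaning that $\psi$ scores at least as well as $b$ on the CQL objective. Also, the derivation of (7) uses only that $\hat d$ is a probability distribution. It is therefore unchanged if $\hat d$ is started from the empirical start states, as in the original appendix.

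## B Size of the Constants

The proof above does not depend on this appendix, which estimates $C_\delta$ and $\lambda$.

**The constant $C_\delta$.** Let $L=\log(2^{|\mathcal S|+3}|\mathcal S||\mathcal Z|/\delta)$. We show that $C_\delta=\sqrt{32L}$ is admissible in (4). We use two standard bounds:

- (Hoeffding) The mean of $k$ independent variables in $[-B,B]$ deviates from its expectation by more than $B\sqrt{2L/k}$ with probability at most $2e^{-L}$.
- (Chernoff) A binomial variable of mean $u$ falls below $u/2$ with probability at most $e^{-u/8}$.

Let $n(s,z)$ count the segments with start $s$ and label $z$. Apply Hoeffding's inequality conditionally on the starts and labels, and again conditionally on the starts alone. Each deviation is affine in $f$, so it suffices to consider $f\in\{-B,B\}^{\mathcal S}$. By a union bound, each of the following statements fails with probability at most $\delta/4$:

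1. For all $s$, $z$ and $|f|\le B$, we have $|\hat Q_f-Q_f|(s,z)\le B\sqrt{2L/n(s,z)}$.
2. For all $s$ with $n(s)>0$ and all $|f|\le B$, the average of $G_f$ over the segments starting at $s$ is within $B\sqrt{2L/n(s)}$ of $T_\beta f(s)$.
3. Whenever $n(s)\pi_\beta^H(z|s)\ge8L$, we have $n(s,z)\ge n(s)\pi^H_\beta(z|s)/2$.

Assume all three, and fix $s$ with $n(s)>0$. If $b(z|s)=n(s,z)/n(s)$, statements 1 and 2 give the two parts of (4).

If $b=\pi^H_\beta$, each term $b\,(\hat Q_f-Q_f)^2$ is at most $32B^2L/n(s)$. This follows from statements 1 and 3 when $n(s)b\ge8L$, and from $|\hat Q_f-Q_f|\le2B$ otherwise. Summing over $z$ gives the first part of (4). The second follows by Jensen's inequality, because $T_\beta f=\sum_zb\,Q_f$.

**The ratio $\lambda$.** Let $b_{\min}$ be the least positive value of $b$. Then $1\le w\le b_{\min}^{-1/2}$, so $\lambda\le b_{\min}^{-1/2}$.

For a sharper estimate, let $P$ and $\hat P$ be the transition operators of $T$ and $\hat T$. Subtracting the first bound in (8) at $f$ and at $-f$ gives $|\Gamma(P-\hat P)f|\le\sigma w$ for $|f|\le B$. The function $u=\sum_{k\ge0}\Gamma^kP^kw$ satisfies $u=w+\Gamma Pu$ and $|u|\le b_{\min}^{-1/2}/(1-\Gamma)$. Moreover,

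$$\mathbb E_d[w]=(1-\Gamma)\mu u=\mathbb E_{\hat d}[u-\Gamma\hat Pu]=\mathbb E_{\hat d}\big[w+\Gamma(P-\hat P)u\big].$$

Rescaling $u$ to lie in $[-B,B]$, we conclude that on the event (4),

$$\lambda\le1+\frac{C_\delta}{1-\Gamma}\sqrt{\frac{|\mathcal Z|}{n\,b_{\min}}}.$$
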